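\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newcommand{\nukc}{NU$k$C\xspace}

\title{Non-Uniform $k$-Center, One Radius at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Non-Uniform $k$-Center problem with $t$ types of radii ($t$-\nukc) asks for a cover of a finite metric space by $k_i$ balls of radius $\alpha r_i$, for $1\le i\le t$, with $\alpha$ as small as possible. Inamdar and Varadarajan [SWAT 2022] obtained a polynomial time $O(1)$-approximation for $t=4$ through a chain of different reductions, one of which runs the ellipsoid method. We give a short, self-contained proof of their theorem that repeats a single step, once for each new radius. The step guesses how to cover the cheap parts of the space with smaller balls, and then clusters greedily. The algorithm is deterministic and solves no linear program. Nothing in the proof is special to $t=4$. It therefore also gives a constant approximation for every fixed $t$, a result recently obtained by Inamdar, Lochet, and Panolan.
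\end{abstract}

\section{Introduction}

In the $k$-center problem, we must cover an $n$-point metric space $(X,d)$ by $k$ balls whose common radius is as small as possible. A maximal set of mutually distant points yields a $2$-approximation, and no better factor is possible unless $\mathsf{P}=\mathsf{NP}$ \cite{HS85}. For the \emph{robust} version, where a given number of points may stay uncovered, Charikar et al.\ \cite{CKMN01} obtained a $3$-approximation by repeatedly picking a heaviest ball and tripling its radius. We study a common generalization of these problems, due to Chakrabarty et al.\ \cite{CGK20}.

\begin{definition}[$t$-\nukc]
We are given a finite metric space $(X,d)$, radii $r_1\ge\dots\ge r_t\ge0$, and non-negative integers $k_1,\dots,k_t$. A solution of \emph{dilation} $\alpha$ consists of sets $S_1,\dots,S_t\subseteq X$ with $|S_i|\le k_i$, such that every point of $X$ is within distance $\alpha r_i$ of $S_i$ for some $i$. We seek a solution of minimum dilation.
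\end{definition}

Chakrabarty et al.\ \cite{CGK20} showed that a constant approximation is $\mathsf{NP}$-hard for unbounded $t$, gave one for $t=2$, and conjectured that one exists for each fixed $t$. Chakrabarty and Negahbani \cite{CN21} handled two radii with outliers, and Jia et al.\ \cite{JRSS22} deduced the case $t=3$. Inamdar and Varadarajan \cite{IV22} then proved the case $t=4$, which is our subject. Blauth and Pr\"u{\ss}ner \cite{BP26} report that Inamdar, Lochet, and Panolan \cite{ILP26} have since proved the conjecture for every fixed $t$. We have not seen that proof and cannot compare ours with it, so the comparison below is with \cite{IV22}.

A closely related problem is \emph{Colorful $k$-center} \cite{BIPV19}, in which the points have colors and each color has its own coverage requirement. For a fixed number of colors, constant approximations in general metrics were found by Anegg et al.\ \cite{AAKZ20} and Jia et al.\ \cite{JSS20}. Inamdar and Varadarajan \cite{IV22} connected this problem to \nukc, and showed that it can be attacked by running the greedy algorithm of \cite{CKMN01} on one color after another. Anegg, Vargas Koch, and Zenklusen \cite{AVZ22} refined this method into a general partitioning lemma.

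\paragraph{Our Results and Techniques.}
We give a simpler proof that $4$-\nukc has a polynomial time $O(1)$-approximation. The proof in \cite{IV22} passes through Robust $3$-\nukc, its well-separated version, Colorful $2$-\nukc, and a version of the latter with self-coverage. Its second reduction adapts the round-or-cut framework of \cite{CN21}, which rests on a reduction to the firefighter problem, a rounding of sparse extreme points, and the ellipsoid method. We replace the whole chain by one inductive step. The only outside facts that we use are Cramer's rule and textbook facts about linear programs. The same proof works for every fixed $t$. Its approximation factor and the exponent of its running time are large, and we have not tried to optimize them.

We proceed from the smallest radius to the largest. We maintain a partition of $X$ into small \emph{blocks}, each with a list of \emph{options} for covering it using the radii seen so far. If every block had just one option, then placing the balls of the next radius would be a colorful problem, with one color for each smaller radius, and greedy clustering would apply. So we would like to \emph{freeze} one option per block. The difficulty is that we do not know which blocks the larger balls will leave uncovered.

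It turns out that polynomially many guesses suffice, provided that $t$ blocks may remain undecided. To pay for these, we triple the balls of the next radius in an optimal solution. This swallows the blocks in the surrounding annuli and saves their total cost, a vector $s$ that we can guess. We freeze the blocks that have an option of cost at most $s/t$, since we can afford any $t$ of them. The expensive blocks keep all their options. Apart from $t^2$ exceptions, which we also guess and freeze, no expensive block lies in the annuli. Because of this gap, a plain net clusters the expensive blocks without loss.

Several ingredients come from earlier work. Lemma~\ref{lem:group} is a variant of the partitioning lemma of \cite{AVZ22}. It uses the color-by-color procedure of \cite{IV22} and, like \cite{AVZ22}, matches greedy clusters to nearby centers. Jia et al.\ \cite{JSS20} introduced, for Colorful $k$-center, the idea of paying for rounding by enlarging optimal balls while leaving dense regions to a dynamic program. Starting from a net at the smallest radius follows \cite{JRSS22}. Lemma~\ref{lem:select} is an enumerative form of the Shapley--Folkman lemma \cite{Starr69}; the fact behind it, that generic dual prices determine all but a few decisions, is also used in online linear programming \cite{AWY14}. Our contribution is the freezing step (Lemma~\ref{lem:freeze}), which takes the place of the one-dimensional threshold guess of \cite{IV22}, and the induction that it makes possible.

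\section{Definitions, Main Result, and Greedy Grouping}

\subsection{Problem Definitions}

Throughout, $t$ is fixed and $n=|X|\ge2$. Running times suppress a factor polynomial in the length of the input numbers. We write $d(x,S)=\min_{y\in S}d(x,y)$, with $d(x,\emptyset)=\infty$. Vectors are compared coordinatewise, and $\mathbf{k}=(k_1,\dots,k_t)$.

An instance is \emph{feasible} if it has a solution of dilation $1$. For a $\beta$-approximation, it suffices to give a procedure that either fails or returns a solution of dilation $\beta$, and that never fails on a feasible instance. Indeed, the optimal dilation is $0$ or has the form $d(x,y)/r_i$ with $r_i>0$. We scale the radii by each of these values in increasing order, and stop at the first success.

In place of balls of radius $r_i$, we use sets of diameter at most $D_i$, where
\begin{equation}\label{eq:D}
D_t=4r_t,\qquad D_i=9\cdot5^{t-i}\,(r_i+2D_{i+1})\quad\text{for }1\le i<t.
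\end{equation}
Since the radii are non-increasing, $D_i\le\beta r_i$ for all $i$, with $\beta=2^{O(t^2)}$. For $t=4$ one can take $\beta=5\cdot10^8$.

\begin{definition}[Option]
An \emph{option} for a set $T\subseteq X$ is a partition of $T$ into non-empty \emph{parts}, each with a label in $\{1,\dots,t\}$, such that every part labeled $j$ has diameter at most $D_j$. Its \emph{cost} is the vector in $\{0,\dots,n\}^t$ whose $j$-th coordinate counts the parts labeled $j$.
\end{definition}

In a list of options for $T$, we keep only one option of each cost, and we use the same symbol for an option and its cost. Thus a list has at most $(n+1)^t$ entries.

\begin{observation}\label{obs:dp}
Let $T_1,\dots,T_m\subseteq X$ be disjoint sets with option lists $A_1,\dots,A_m$. In time $n^{O(t)}$ we can compute their \emph{combined list}, which contains an option for $T_1\cup\dots\cup T_m$ of cost $a_1+\dots+a_m$ for every choice of $a_1\in A_1,\dots,a_m\in A_m$.
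\end{observation}
\begin{proof}
Add the sets one at a time. In each step, join every option found so far with every option of the next set, and discard repeated costs.
\end{proof}

\begin{definition}[Catalog]
An \emph{$i$-catalog} is a partition of $X$ into \emph{blocks} of diameter at most $D_i$, together with a non-empty list $A_T$ of options for each block $T$. These options use only the labels $i,\dots,t$.
\end{definition}

For the analysis, we assume that the instance is feasible and fix a solution $(S_1,\dots,S_t)$ of dilation $1$. An $i$-catalog only has to take care of the points that are well away from the balls of the first $i-1$ types, namely
\[
Y_i=\{x\in X:\ d(x,S_j)>r_j+2D_i\ \text{ for all } j<i\}.
\]
The algorithm does not know these sets, except that $Y_1=X$.

\begin{definition}[Good catalog]
An $i$-catalog is \emph{good} if we can choose $a_T\in A_T$ for every block $T$ that meets $Y_i$, so that the chosen options have total cost at most $\mathbf{k}$.
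\end{definition}

\subsection{Main Algorithm for $t$-\nukc}

First, we build a good $t$-catalog. Take a maximal set $M\subseteq X$ with pairwise distances greater than $2r_t$, and assign each point to a nearest member of $M$. The resulting blocks have diameter at most $4r_t=D_t$. Each gets one option, consisting of a single part labeled $t$. If the block of $x\in M$ meets $Y_t$, then $d(x,S_j)>r_j$ for all $j<t$, and hence $d(x,S_t)\le r_t$. No center is within distance $r_t$ of two members of $M$. So at most $k_t$ blocks meet $Y_t$, and the catalog is good.

Next, we apply Theorem~\ref{thm:step} of Section~\ref{sec:step}. It turns an $(i+1)$-catalog into $n^{O(t^2)}$ many $i$-catalogs, one of which is good if the given catalog is good. We apply it to all current catalogs, for $i=t-1,\dots,1$ in turn. This produces $n^{O(t^3)}$ many $1$-catalogs, including a good one.

Finally, for each $1$-catalog we compute the combined list of all its blocks, and look for an option for $X$ of cost at most $\mathbf{k}$. If no catalog has one, we fail. Since $Y_1=X$, a good catalog has one. We cover each of its parts labeled $j$ by a ball of radius $D_j\le\beta r_j$ around any point of the part. This gives the main result.

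\begin{theorem}\label{thm:main}
For every fixed $t$, there is a deterministic $2^{O(t^2)}$-approximation for $t$-\nukc with running time $n^{O(t^3)}$. In particular, $4$-\nukc has a polynomial time $O(1)$-approximation.
\end{theorem}

It remains to prove Theorem~\ref{thm:step}. Its two ingredients are the grouping procedure below and the freezing procedure of Section~\ref{sec:freeze}.

\subsection{Greedy Grouping}

Let $P=P_0\sqcup P_1\sqcup\dots\sqcup P_c$ be a finite set of \emph{items}, where the items of $P_j$ have \emph{color} $j$. Each item has a location in $X$, and several items may share a location. Distances to an item are measured to its location. For a point or a set $S$ in $X$, let $B(S,\rho)$ be the set of \emph{items} within distance $\rho$ of $S$.

Given $r\ge0$, put $\rho_j=4\cdot5^jr$. Algorithm~\ref{alg:group} keeps a \emph{bag} of items at every point of $X$, and adds the items of color $j$ in round $j$.

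\begin{algorithm}[ht]
\caption{\textsc{GreedyGrouping}$(P_0,\dots,P_c,r)$}\label{alg:group}
\begin{algorithmic}[1]
\State Start with an empty bag at every point of $X$
\While{some $x\in P_0$ is in no bag} \Comment{Round $0$; we call $x$ a \emph{leader}}
  \State Put all unbagged items of $P_0\cap B(x,2r)$ into the bag at the location of $x$
\EndWhile
\For{$j=1,\dots,c$} \Comment{Round $j$}
  \State $\rho\gets\rho_{j-1}$, \ $R_1\gets P_j$
  \For{$h=1,2,\dots$, as long as $R_h\ne\emptyset$}
    \State Choose $p_h\in X$ maximizing $|R_h\cap B(p_h,\rho)|$ \label{line:max}
    \State $G_h\gets R_h\cap B(p_h,\rho)$, \ $C_h\gets R_h\cap B(p_h,3\rho)$, \ $R_{h+1}\gets R_h\setminus C_h$
  \EndFor
  \State For $q\in X$, let $\varphi(q)=p_h$ for the first $C_h$ meeting $B(q,\rho)$, or $\varphi(q)=q$ if there is none
  \State Simultaneously for all $q\in X$, move the contents of the bag at $q$ to the bag at $\varphi(q)$
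  \State Add each \emph{cluster} $C_h$ to the bag at $p_h$
\EndFor
\State \Return the non-empty bags, which we call \emph{groups}
\end{algorithmic}
\end{algorithm}

\begin{observation}\label{obs:group}
The groups partition $P$, and each lies within distance $\rho_c$ of some point of $X$. Every cluster, and every non-empty bag at any stage, is contained in a single group.
\end{observation}
\begin{proof}
In round $j\ge1$ we have $d(q,\varphi(q))\le4\rho_{j-1}$. By induction, the bag at $q$ is contained in $B(q,\rho_j)$ after round $j$. Every item is inserted exactly once, and bags are never split.
\end{proof}

The next lemma says that groups can replace balls, provided that color $0$ avoids the annuli around these balls.

\begin{lemma}\label{lem:group}
Let $S\subseteq X$, and let $W$ be a union of groups. Suppose that no item $x\in W\cap P_0$ has $r<d(x,S)\le3r$. Then there is a union $\Gamma$ of at most $|S|$ groups such that
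\begin{enumerate}
\item[(a)] $W\cap P_0\cap B(S,3r)\subseteq\Gamma$, and
\item[(b)] $|W\cap P_j\cap\Gamma|\ge|W\cap P_j\cap B(S,3r)|$ for $1\le j\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0,\dots,c$, we construct a set $Q_j\subseteq X$ with $|Q_j|\le|S|$ and $B(S,3r)\subseteq B(Q_j,\rho_j)$. After round $j$, the union of the bags at $Q_j$ will satisfy (a), and also (b) for the colors $1,\dots,j$. The case $j=c$ is the lemma.

Leaders are more than $2r$ apart, so each point of $S$ has at most one leader within distance $r$. Move the point to the location of this leader if there is one, and call the resulting set $Q_0$. Then $B(S,3r)\subseteq B(Q_0,4r)$. By hypothesis, any $x\in W\cap P_0\cap B(S,3r)$ is within distance $r$ of $S$. The leader in its bag belongs to $W$ and is within distance $3r$ of $S$, so it too is within distance $r$ of $S$. Its location is therefore in $Q_0$, which proves (a).

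Now consider round $j\ge1$, and let $\rho=\rho_{j-1}$. By the \emph{ball of $q$} we mean $B(q,\rho)$. Declare all points of $Q_{j-1}$ \emph{free}, and scan the clusters $C_h\subseteq W$ of this round in order. If the ball of some free point meets $C_h$, pick such a point $q_h$, preferring one whose ball meets $G_h$. We then say that $h$ is \emph{taken}, and $q_h$ is no longer free. At the end, let
\[
Q_j=\{p_h: h\text{ is taken}\}\cup\{\varphi(q): q\text{ is still free}\}.
\]
Each point of $Q_{j-1}$ has been replaced by one point at distance at most $4\rho$. Hence $|Q_j|\le|S|$ and $B(S,3r)\subseteq B(Q_j,5\rho)=B(Q_j,\rho_j)$.

\emph{The earlier colors.} It suffices to show that $\varphi(q)\in Q_j$ for each $q\in Q_{j-1}$ whose old bag meets $W$. If the ball of $q$ meets no cluster, then $q$ stays free and we are done. Otherwise, let $C_h$ be the first cluster that it meets. This cluster is merged with the old bag at $q$, so $C_h\subseteq W$. The point $q$ is still free when the scan reaches $C_h$. Thus $h$ is taken, and $\varphi(q)=p_h\in Q_j$.

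\emph{Color $j$.} For each taken $h$, define
\[
O_h=\begin{cases}
C_h&\text{if the ball of $q_h$ meets $G_h$,}\\
(C_h\setminus G_h)\cup\bigl(R_h\cap B(q_h,\rho)\bigr)&\text{otherwise.}
\end{cases}
\]
By the greedy choice in line~\ref{line:max}, $|O_h|\le|C_h|$. Also $R_h\cap B(q_h,\rho)\subseteq O_h$; in the first case this holds because $d(p_h,q_h)\le2\rho$.

We claim that these sets cover $W\cap P_j\cap B(S,3r)$. An item $x$ of this set lies in the ball of some $q\in Q_{j-1}$, and in some cluster $C_h\subseteq W$. If $q=q_g$ for some $g<h$, then $x\in R_g\cap B(q_g,\rho)\subseteq O_g$. Otherwise $q$ is free when the scan reaches $C_h$, so $h$ is taken. Then either $x\in C_h\setminus G_h\subseteq O_h$, or $x\in G_h$ and our preference ensures that $O_h=C_h$. This proves the claim, and so
\[
|W\cap P_j\cap B(S,3r)|\le\sum_{h\text{ taken}}|C_h|.
\]
The clusters on the right are disjoint subsets of $W\cap P_j$ and lie in the bags at $Q_j$. This gives (b) for color $j$.
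\end{proof}

\section{Freezing Options in a Catalog}\label{sec:freeze}

Fix a catalog. In this section, we commit to options for its blocks without knowing which blocks we will have to pay for. The metric plays no role here. In Phase 1, we decide all but $t$ of the blocks. In Phase 2, we pay for the undecided blocks from the cost of blocks that are no longer needed.

\paragraph{Phase 1.}
A \emph{selection} $b$ chooses an option $b_T\in A_T$ for all but at most $t$ blocks $T$. The blocks that receive an option are called \emph{decided}.

\begin{lemma}\label{lem:select}
In time $n^{O(t^2)}$ we can compute a list of selections with the following property. For every set $V$ of blocks and all options $a_T\in A_T$ $(T\in V)$, some listed selection $b$ satisfies
\[
\sum_{T\in V\text{ decided}}b_T\ \le\ \sum_{T\in V}a_T.
\]
\end{lemma}
\begin{proof}
Let $K=t!\,n^t+1$. Give the pairs $(T,a)$ with $a\in A_T$ distinct \emph{prices} $\pi(T,a)$, equal to $K,K^2,K^3,\dots$ in any order. These numbers have $n^{O(t)}$ bits. For $\lambda\in\mathbb{R}^t$, let $b^\lambda_T$ be the option $a\in A_T$ that minimizes $\pi(T,a)+\lambda\cdot a$. If the minimizer is not unique, we leave $T$ undecided.

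We first check that $b^\lambda$ is a selection. Suppose that $t+1$ distinct blocks $T_0,\dots,T_t$ are undecided, and let $a_h\ne a'_h$ be two minimizers for $T_h$. The $t+1$ vectors $a'_h-a_h\in\{-n,\dots,n\}^t$ are linearly dependent. By Cramer's rule, $\sum_hz_h(a'_h-a_h)=0$ for some integers $z_h$, not all zero, with $|z_h|\le t!\,n^t<K$. Hence
\[
\sum_hz_h\bigl(\pi(T_h,a_h)-\pi(T_h,a'_h)\bigr)=\lambda\cdot\sum_hz_h(a'_h-a_h)=0.
\]
The left side is a combination of distinct powers of $K$, with coefficients of absolute value less than $K$. If $K^e$ is the least power with a non-zero coefficient, then this combination is not divisible by $K^{e+1}$, a contradiction.

Now consider the $n^{O(t)}$ hyperplanes in $\mathbb{R}^t$ given by
\[
\lambda_j=0\quad(1\le j\le t),\qquad
\pi(T,a)+\lambda\cdot a=\pi(T,a')+\lambda\cdot a'\quad(T\text{ a block},\ a\ne a'\in A_T).
\]
We list $b^\lambda$ for every $\lambda$ that is the unique common point of some $t$ of them. This takes time $n^{O(t^2)}$.

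To see that this list works, let $v=\sum_{T\in V}a_T$, and consider the linear program
\[
\min\sum_{T\in V,\,a\in A_T}\pi(T,a)\,x_{T,a}
\quad\text{s.t.}\quad
\sum_{T\in V,\,a\in A_T}x_{T,a}\,a\le v,\qquad
\sum_{a\in A_T}x_{T,a}=1\ \ (T\in V),\qquad x\ge0.
\]
It is bounded, and the options $a_T$ show that it is feasible. Let $x$ be an optimal solution. By strong duality, its value is the maximum over $\lambda\ge0$ of
\[
f(\lambda)=\sum_{T\in V}\min_{a\in A_T}\bigl(\pi(T,a)+\lambda\cdot a\bigr)-\lambda\cdot v.
\]
Our hyperplanes cut the non-negative orthant into closed polyhedra that contain no line, and $f$ is affine on each of them. So the maximum is attained at a vertex $\lambda$ of one of these polyhedra, and $b^\lambda$ is on our list. By complementary slackness, $x_{T,a}>0$ only if $a$ minimizes $\pi(T,a)+\lambda\cdot a$. Thus $x_{T,b^\lambda_T}=1$ for every decided $T\in V$. Since all costs are non-negative, the first constraint of the program gives the required inequality.
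\end{proof}

\paragraph{Phase 2.}
A \emph{freezing} $(F,b)$ consists of a set $F$ of blocks and an option $b_T\in A_T$ for every $T\in F$. In the next lemma, $U$ stands for the blocks that we must still pay for, and $Z$ for the blocks in the annuli.

\begin{lemma}\label{lem:freeze}
In time $n^{O(t^2)}$ we can compute a list of freezings with the following property. For all disjoint sets $U,Z$ of blocks and all options $a_T\in A_T$ $(T\in U\cup Z)$, some listed freezing $(F,b)$ satisfies $Z\subseteq F$ and
\begin{equation}\label{eq:freeze}
\sum_{T\in U\cap F}b_T+\sum_{T\in U\setminus F}a_T\ \le\ \sum_{T\in U\cup Z}a_T.
\end{equation}
\end{lemma}
\begin{proof}
We list one freezing for each vector $s\in\{0,\dots,n\}^t$, each set $E$ of at most $t^2$ blocks, and each selection from Lemma~\ref{lem:select}. Let $L$ be the set of blocks that have an option of cost at most $s/t$, and let $F=L\cup E$. A decided block of $L$ gets its selected option. An undecided block of $L$ gets an option of cost at most $s/t$. A block of $E\setminus L$ gets an arbitrary option.

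Given $U$, $Z$, and the options $a_T$, take $s=\sum_{T\in Z}a_T$ and $E=Z\setminus L$. The entries of $s$ are at most $n$, because the blocks are disjoint. For each $T\in E$, the vector $a_T$ exceeds $s/t$ in some coordinate. In any one coordinate, this can happen for at most $t$ blocks of $Z$. Hence $|E|\le t^2$, as required. We have $Z\subseteq F$ and $U\cap F=U\cap L$.

Finally, take the selection that Lemma~\ref{lem:select} provides for $V=U\cap L$. The decided blocks of $V$ cost at most $\sum_{T\in V}a_T$ in total, and the undecided ones cost at most $t\cdot s/t=s$. Adding $\sum_{T\in U\setminus F}a_T$ gives \eqref{eq:freeze}.
\end{proof}

\section{From $(i+1)$-Catalogs to $i$-Catalogs}\label{sec:step}

Let $1\le i<t$, and suppose that we are given an $(i+1)$-catalog. Pick a point $x_T$ in each of its blocks $T$, and put
\[
c=t-i,\qquad r=r_i+2D_{i+1}.
\]
For each freezing $(F,b)$ listed by Lemma~\ref{lem:freeze}, we build one $i$-catalog as follows.
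\begin{enumerate}
\item Each block $T\notin F$ becomes an item of color $0$, with option list $A_T$. Each block $T\in F$ is cut into the parts of $b_T$. A part labeled $i+j$ becomes an item of color $j$, whose only option is this single labeled part. All items that come from $T$ are located at $x_T$.
\item Run \textsc{GreedyGrouping}$(P_0,\dots,P_c,r)$ on these items. For each group, the union of its items is a \emph{new block}.
\item The list of a new block is the combined list of its items (Observation~\ref{obs:dp}), with one more option: the whole new block as a single part labeled $i$.
\end{enumerate}

\begin{lemma}\label{lem:step}
(a) Each new block, together with the locations of its items, has diameter at most $D_i$. In particular, the construction yields an $i$-catalog. (b) If the given catalog is good, then some listed freezing yields a good $i$-catalog.
\end{lemma}
\begin{proof}
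For (a), note that the items partition $X$, and that every point of an item is within distance $D_{i+1}$ of the item's location. By Observation~\ref{obs:group} and \eqref{eq:D}, the diameter in question is at most $2\rho_c+2D_{i+1}\le8\cdot5^cr+r\le D_i$.

For (b), choose options $a_T$ of total cost at most $\mathbf{k}$ for the old blocks that meet $Y_{i+1}$. Among these blocks, let
\[
Z=\{T: r<d(x_T,S_i)\le3r\},\qquad U=\{T: d(x_T,S_i)>3r\}.
\]
Take the freezing $(F,b)$ that Lemma~\ref{lem:freeze} provides for them, and consider the catalog built from it. Let $W$ be the set of items in the new blocks that meet $Y_i$. We claim that
\begin{equation}\label{eq:claim}
\text{if an item of $W$ comes from $T$ and $d(x_T,S_i)>r$, then $T\in U\cup Z$.}
\end{equation}
Indeed, (a) gives $d(x_T,Y_i)\le D_i$. Hence $d(x_T,S_j)>r_j+D_i\ge r_j+2D_{i+1}$ for all $j<i$. Also $d(x_T,S_i)>r=r_i+2D_{i+1}$. So $x_T\in Y_{i+1}$, and the claim follows.

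Since $Z\subseteq F$, no item of color $0$ comes from a block of $Z$. By \eqref{eq:claim}, the hypothesis of Lemma~\ref{lem:group} holds for $S_i$ and $W$. Let $\Gamma$ be the union of at most $k_i$ groups that it provides. For each of these groups that lies in $W$, we choose the single part labeled $i$. The other new blocks that meet $Y_i$ consist of the items of $W\setminus\Gamma$, and we cover them item by item.
\begin{itemize}
\item By Lemma~\ref{lem:group}(a), an item of color $0$ in $W\setminus\Gamma$ is farther than $3r$ from $S_i$. By \eqref{eq:claim}, it is a block $T\in U\setminus F$. We use the option $a_T$.
\item Let $1\le j\le c$. By Lemma~\ref{lem:group}(b), $W\setminus\Gamma$ has at most as many items of color $j$ as $W\setminus B(S_i,3r)$ has. By \eqref{eq:claim}, the latter items come from blocks of $U\cap F$. So their number is at most coordinate $i+j$ of $\sum_{T\in U\cap F}b_T$.
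\end{itemize}
The total cost of the items of $W\setminus\Gamma$ is therefore at most the left side of \eqref{eq:freeze}, and so at most $\sum_{T\in U\cup Z}a_T\le\mathbf{k}$. These items use only labels greater than $i$. Adding the at most $k_i$ parts labeled $i$ thus keeps the total at most $\mathbf{k}$, and the new catalog is good.
\end{proof}

There are $n^{O(t^2)}$ freezings. Each gives at most $n$ items, and its catalog is built in time $n^{O(t)}$. We have obtained the following theorem, which completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:step}
Given an $(i+1)$-catalog with $1\le i<t$, we can compute in time $n^{O(t^2)}$ a list of $i$-catalogs. If the given catalog is good, then so is at least one catalog on the list.
\end{theorem}

\end{document}
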